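\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\pbDef}[3]{\begin{center}\fbox{\begin{minipage}{0.9\textwidth}
#1\\[4pt]\begin{tabular}{@{}l p{0.8\textwidth}@{}}
Input: & #2\\ Question: & #3\end{tabular}\end{minipage}}\end{center}}

\title{Kidney Exchange with a Budget of Immunosuppressants:\\
A Short Proof for the Silver Bullet Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Silver Bullet model of kidney exchange, a recipient who is given an
immunosuppressant can accept any kidney. Aziz, Cseh, Dickerson, and McElfresh
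showed that in this model, with exchanges of unrestricted length, the number of
transplants can be maximized in polynomial time subject to a budget of $h$
suppressants. Their proof enforces the budget with a gadget. We show that it is
enough to run the Hungarian method on the market without suppressants, stop at
most $h$ steps early, and pair the remaining recipients and donors arbitrarily.
The argument also proves the weighted form of their theorem, for all weights
covered by their proof. It requires that the weight of a transplant needing a
suppressant be a recipient term plus a donor term, and that compatible
transplants weigh at least the corresponding sum. For such weights, one run
solves all budgets, and the optimum is concave in the budget.
\end{abstract}

\section{Introduction}

Kidney exchange programs allow recipients with willing but incompatible donors
to trade those donors. Immunosuppressants (suppressants, for short) widen the
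range of possible trades, because a treated recipient can accept kidneys that
she would otherwise reject. Treatment is expensive and burdensome, so a program
may be able to offer it to at most $h$ recipients. It must then decide whom to
treat and whom to match at the same time.

\citet{ACDM21} solve this problem in the \emph{Silver Bullet model}, where a
treated recipient can accept every kidney. Their Theorem~3 gives a
polynomial-time algorithm for maximizing the number of transplants, and their
Theorem~4 is its weighted form. Neither theorem bounds the length of an
exchange, and we impose no such bound either.

We give a simpler proof. The idea is clearest when there are $n\ge h$
recipient-donor pairs and we only count transplants. Join each recipient to her
compatible donors at cost~$0$, and to her own donor at cost~$1$, the latter edge
meaning that she waits. An allocation with at most $h$ suppressants contains a
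matching of $n-h$ such edges. Conversely, any matching of $n-h$ such edges can be
completed at no cost: the $h$ remaining recipients take the $h$ remaining
donors, with suppressants where needed. So we are looking for a cheapest
matching of size $n-h$. This is the matching that the Hungarian method holds
$h$ steps before it ends.

\paragraph{Contributions}
Theorem~\ref{th:main} carries out this argument with altruistic donors, unpaired
recipients, compatible pairs, and weights. The earlier proof adds $2h$ vertices,
reroutes every transplant that needs a suppressant through them, checks that the
two sides of this gadget are used equally often, and argues that an optimum
sends no compatible pair through it. It then calls an assignment algorithm. We
replace the four gadget steps by one reweighting, and run the assignment
algorithm on a subgraph of the original graph. We also include the short
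correctness proof of that algorithm, so the only outside tool is the
Bellman--Ford shortest path algorithm.

We obtain Theorem~3 of Aziz et al.\ in full. We obtain their Theorem~4 for
\emph{admissible} weights: a transplant that needs a suppressant weighs a
recipient term plus a donor term, and a compatible transplant weighs at least
the corresponding sum. This class strictly contains the weights covered by their
proof. The printed statement of their Theorem~4 does not repeat the restrictions
that its proof uses. Read with entirely arbitrary weights, it is proved neither
there nor here, and we show that it would then contain bipartite
\textsc{Exact Matching}.

Since our graph does not depend on $h$, the proof gives more than the running
time. For admissible weights, the optimum is concave in $h$, and the sets of
treated recipients can be chosen to grow with~$h$.

\section{Related Work}

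The closest work is that of \citet{ACDM21}, whose proof is the only earlier one
we know of. We use their matching model. We also use their observation that the
recipients and donors set aside for treatment may be paired arbitrarily.

The Silver Bullet assumption comes from \citet{HHC21}, who build exchanges from
compatible cycles and from chains that suppressants make feasible. \citet{DLM}
study the same assumption under the name of reserve arcs. They show that some
optimal solution has at most one reserve arc per cycle, and use this to
strengthen integer programs. Both papers thus anticipate the view of an
allocation as a compatible partial solution whose gaps are closed by
suppressants.

The matching theory that we use is classical. The Hungarian method
\citep{Kuhn55}, in its augmenting path form, finds an optimal matching of every
size; our proof of this follows \citet[Section~17.2]{Sch03}. Finding an optimal
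matching of a given size is known as the $k$-cardinality assignment problem
\citep{DM97}. Its optimal values are concave in $k$, and its optimal vertex sets
can be nested \citep[see][]{Ros21}. It can also be transformed into an ordinary
assignment problem \citep{Vol04}, and in hindsight the gadget of Aziz et al.\
performs a transformation of this kind. Our contribution is to recognize the
suppressant budget as a bound on the size of a matching, which makes the
transformation unnecessary.

\section{Model and Concepts}

A market has a set $R$ of $n$ recipients and a set $D$ of donors. Some of them
form recipient-donor pairs. The others are unpaired recipients and altruistic
donors. For each recipient $r_i$, the set $D$ is split into her
\emph{compatible} donors $C_i$, her \emph{half-compatible} donors $H_i$, whose
kidneys she can accept with a suppressant, and her \emph{incompatible} donors
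$I_i$. In the \emph{Silver Bullet model}, every $I_i$ is empty.

An \emph{allocation} gives some recipients a compatible or half-compatible
donor, using no donor twice. We write $CO$ and $HC$ for its numbers of
compatible and half-compatible transplants, and $TR=CO+HC$. The allocation uses
$HC$ suppressants.

As in the matching model of Aziz et al., an allocation is \emph{strongly
individually rational (strong-IR)} if a paired donor gives a kidney only when
her recipient receives one. Recipients whose own donor is compatible may in
addition be \emph{protected}, meaning that they must not receive a
half-compatible kidney. We allow any set of them to be protected, and count this
requirement as part of strong-IR.

\section{A Graph Theoretic Formulation}

\subsection{Matching Model}

Give each unpaired recipient a dummy donor and each altruistic donor a dummy
recipient. This yields pairs $(r_1,d_1),\dots,(r_m,d_m)$, whose members are the
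vertices of a bipartite graph $G$. It has the following edges, some of which may
be parallel.
\begin{itemize}
\item A \emph{private} edge joins each real recipient $r_i$ to $d_i$. It means
that she waits.
\item A \emph{dummy} edge joins each dummy recipient to each real or dummy donor.
\item A \emph{transplant} edge, compatible or half-compatible, joins each real
recipient to each real donor whose kidney she may receive.
\end{itemize}
The strong-IR allocations are exactly the sets of transplant edges of perfect
matchings of $G$. Indeed, in a perfect matching, a real recipient without a
transplant uses her private edge, so her donor does not give. Conversely, given
a strong-IR allocation, add the private edges of the waiting recipients and
match the dummy recipients to the donors that remain.

Let $G^\circ$ be $G$ without its half-compatible edges, and let $U$ be the set of
endpoints of those edges. We use only two properties of $G$.
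\begin{itemize}
\item[(P1)] $G^\circ$ has a perfect matching.
\item[(P2)] Every recipient in $U$ is joined to every donor in $U$ by a
transplant edge.
\end{itemize}
For (P1), match each $r_i$ to $d_i$. Property (P2) holds in the Silver Bullet
model, since $U$ contains no dummy and no protected recipient. To guarantee a
transplant to every protected recipient, one may also delete their private
edges. Both properties survive this.

\subsection{Objectives}

Each edge $e$ has a rational weight $w(e)$. Dummy edges weigh $0$, so the weight
of a perfect matching depends only on its allocation. We call $w$
\emph{admissible} if it comes with rational numbers $p(v)$, $v\in U$, such that
every transplant edge $e=rd$ with $r,d\in U$ satisfies
\begin{equation}\label{eq:adm}
w(e)\ge p(r)+p(d),\qquad\text{with equality if $e$ is half-compatible.}
\end{equation}
The weights of private edges are unrestricted.

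In the basic case, all half-compatible edges have the same weight $q$, the
compatible edges have arbitrary weights of at least $q$, and $p\equiv q/2$. This
covers the objectives in Table~\ref{ta:obj}, and with them objectives 1--5 of
Aziz et al. (Their objective~2 forbids suppressants and is the case $h=0$.)

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
Objective & $TR$ & $CO$ & $(CO,TR)$ & $(CO,-HC)$ & $(TR,-HC)$\\
\hline
compatible & $1$ & $1$ & $n+1$ & $n+1$ & $n+1$\\
half-compatible & $1$ & $0$ & $1$ & $-1$ & $n$\\
\hline
\end{tabular}
\caption{Some admissible weights. Private edges weigh $0$, and pairs of
objectives are maximized lexicographically.}
\label{ta:obj}
\end{table}

Their objective~6 allows general utilities, but their proof for a bounded budget
restricts these in two ways. First, a gadget edge at a vertex $v$ receives half
the weight of the half-compatible edges that it replaces. This is well defined
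only if those edges have equal weight; let $p(v)$ be half of that weight.
Second, their Claim~1 assumes that half-compatible transplants weigh less than
compatible ones. Together these restrictions give~\eqref{eq:adm}, so all weights
covered by their proof are admissible.\footnote{Keeping one parallel gadget edge
per replaced edge does not lift the first restriction. Take two pairs, $h=2$,
private weights $0$, and half-compatible edges $r_1d_1,r_1d_2,r_2d_1,r_2d_2$ of
weights $4,2,2,0$. The optimum is $4$, while the gadget would report $6$. These
weights are admissible, with $p(r_1)=p(d_1)=2$ and $p(r_2)=p(d_2)=0$.}

\section{Fixed Budget of Suppressants}

\pbDef{\textsc{$h$-MaxKEI}}{A market and integers $t,h\ge0$.}{Does some strong-IR
allocation have $TR\ge t$ and $HC\le h$?}

The wording of Aziz et al.\ can also be read as asking for $CO\ge t$. We solve
both versions.

We first recall the Hungarian method, for arbitrary rational edge weights $c$ on
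$G^\circ$. An \emph{augmenting path} for a matching $F$ joins two uncovered
vertices and alternates between edges outside and inside $F$. The \emph{gain} of
such a path $P$ is $g(P)=c(P\setminus F)-c(P\cap F)$. The method starts from
$F_0=\emptyset$ and sets $F_{k+1}=F_k\sd P_k$, where $P_k$ has the largest gain
among all augmenting paths for $F_k$.

\begin{lemma}[Hungarian method]\label{le:hung}
The matchings $F_0,\dots,F_m$ exist and can be computed in strongly polynomial
time. Each $F_k$ has maximum $c$-weight among the matchings of $G^\circ$ with $k$
edges.
\end{lemma}
\begin{proof}
Suppose that $F_k$ is optimal and $k<m$. Let $N$ be an optimal matching with
$k+1$ edges, which exists by (P1). Some component $Q$ of $F_k\sd N$ is an
augmenting path for $F_k$. Since $N\sd Q$ is a matching with $k$ edges,
\[
c(N)=c(N\sd Q)+g(Q)\le c(F_k)+g(P_k)=c(F_{k+1}).
\]
To find $P_k$, direct the edges of $F_k$ towards the recipients with length $c$,
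and all other edges towards the donors with length $-c$. There is no negative
cycle, as switching along it would improve $F_k$. Hence Bellman--Ford finds
$P_k$ as a shortest path from the set of uncovered recipients to the set of
uncovered donors.
\end{proof}

\begin{theorem}\label{th:main}
In the Silver Bullet model with admissible weights, a maximum weight strong-IR
allocation subject to $HC\le h$ can be computed in strongly polynomial time.
\end{theorem}
\begin{proof}
Let $W=\sum_e|w(e)|+\sum_{v\in U}|p(v)|$, and put $p(v)=-2W-1$ for $v\notin U$.
For a matching $F$ of $G^\circ$, define
\[
\val(F)=w(F)+\sum_{v\text{ not covered by }F}p(v).
\]
Up to the constant $\sum_v p(v)$, this is the weight of $F$ under
$c(e)=w(e)-p(r)-p(d)$, where $e=rd$. Run the Hungarian method with these
weights, and choose $k\ge m-h$ to maximize $\val(F_k)$. By Lemma~\ref{le:hung},
$F_k$ has the largest value among all matchings of $G^\circ$ with at least $m-h$
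edges.

\emph{No allocation within the budget weighs more than $\val(F_k)$.} Let $M$ be
a perfect matching of $G$ with at most $h$ half-compatible edges. Deleting them
leaves a matching of $G^\circ$ with at least $m-h$ edges, and its value is $w(M)$
by the equality in~\eqref{eq:adm}.

\emph{Completing $F_k$ attains this bound.} The vertices not covered by $F_k$
lie in $U$, since otherwise $\val(F_k)<-W\le\val(F_m)$. Pair the $m-k\le h$
uncovered recipients with the uncovered donors arbitrarily, using the transplant
edges given by (P2). The result is a perfect matching of $G$ with at most $h$
half-compatible edges. By~\eqref{eq:adm}, it weighs at least $\val(F_k)$.
\end{proof}

The weights for $TR$ and $CO$ in Table~\ref{ta:obj} give the following.

\begin{corollary}
In the Silver Bullet model, both versions of \textsc{$h$-MaxKEI} are solvable in
polynomial time.
\end{corollary}

\begin{example}
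Take four pairs and the objective $TR$. Let $r_1d_2$ and $r_2d_3$ be compatible,
and let all other transplants be half-compatible. The Hungarian method ends with
$F_2=\{r_1d_2,r_2d_3\}$, then $F_3$, which adds the private edge of $r_4$, and
then $F_4$, which consists of all four private edges. Their values are $4$, $3$,
and $0$. These are the optimal numbers of transplants for $h=2$, $1$, and $0$.
For $h=1$, the recipient left over is $r_3$. She is treated and receives the
kidney of~$d_1$.
\end{example}

This completes the proof of the results of Aziz et al. The next two subsections
give a by-product and explain the condition on the weights.

\subsection{Varying the Budget}

The matchings $F_0,\dots,F_m$ do not depend on $h$, so one run serves all
budgets.

\begin{corollary}\label{co:budget}
In the Silver Bullet model with admissible weights, the optimal weight is a
concave function of $h$. Moreover, optimal allocations can be chosen so that
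every recipient treated under budget $h$ is also treated under budget $h+1$.
\end{corollary}
\begin{proof}
For $0<k<m$, some component of $F_{k-1}\sd F_{k+1}$ is an augmenting path for
$F_{k-1}$. Switching it in both matchings gives two matchings with $k$ edges and
the same total value. Hence $\val(F_{k-1})+\val(F_{k+1})\le2\val(F_k)$. The
optimum for budget $h$ is $\max_{k\ge m-h}\val(F_k)$. As $h$ grows, it follows
the concave sequence $\val(F_m),\val(F_{m-1}),\dots$ to its peak and then stays
constant, so it is concave.

Now break ties in the proof of Theorem~\ref{th:main} in favor of the largest
$k$. No completing edge $e$ is then compatible, since otherwise
$\val(F_{k+1})\ge\val(F_k\cup\{e\})\ge\val(F_k)$. So the treated recipients are
exactly those not covered by $F_k$. Raising $h$ cannot raise $k$, and an
augmentation never uncovers a vertex. The treated sets are therefore nested.
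\end{proof}

Concavity can fail outside the Silver Bullet model. In Example~1 of Aziz et al.,
budgets $0$, $1$, and $2$ allow $0$, $0$, and $3$ transplants.

\subsection{Arbitrary Weights}

Neither of the two restrictions in the earlier proof can simply be dropped
without solving the following problem of \citet{PY82}.

\pbDef{\textsc{Bipartite Exact Matching}}{A bipartite graph with sides of equal
size and with red and blue edges, and an integer $h\ge0$.}{Does some perfect
matching have exactly $h$ red edges?}

This problem has a randomized polynomial-time algorithm \citep{MVV87}. A
deterministic one was sought for four decades, and is claimed in a long recent
preprint \citep{Du26}. The reduction below uses the standard device of
subdividing edges \citep[see, e.g.,][]{EW22}.

\begin{proposition}
\textsc{Bipartite Exact Matching} reduces in polynomial time to finding a
maximum weight strong-IR allocation with $HC\le h$ in the Silver Bullet model
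with general weights. This holds even if we require either one of the following:
(i) every half-compatible edge weighs less than every compatible edge;
(ii) all half-compatible edges have the same weight.
\end{proposition}
\begin{proof}
Replace each blue edge by a path of three edges with weights $1,2,1$, and each
red edge by such a path with weights $0,1,2$. Perfect matchings of the old and
new graphs correspond: an old edge is used exactly when the two outer edges of
its path are, and otherwise the middle edge is used. Let $K$ be the total weight
of the middle edges. A perfect matching with $j$ red edges becomes one of weight
$K+j$ that has $j$ edges of weight~$0$.

Regard the two sides of the new graph as $n$ unpaired recipients and $n$
altruistic donors. Make the edges of weight $0$ half-compatible and the other
path edges compatible. Give weight $-2n$ to all remaining transplants and to all
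private edges, so that an allocation using any of them has negative weight. An
allocation with $HC\le h$ and weight at least $K+h$ then exists if and only if
some perfect matching has exactly $h$ red edges. Declaring the remaining
transplants half-compatible gives~(i), and declaring them compatible gives~(ii).
\end{proof}

\section{Ethical Implications}

The algorithm selects recipients for treatment by their effect on the whole
market, so one person may bear side effects mainly for the benefit of others.
Corollary~\ref{co:budget} describes how this selection changes with the budget.
It does not say that a larger budget leaves every individual better off. The
choice of weights, and of the recipients to protect, remains a clinical and
ethical decision.

\end{document}
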